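# Self-adjusting Pricing Without Estimation: Optimal Inventory Feedback under Unknown Demand Parameters

Claude

*Autonomous unpublished manuscript*

When demand is known, an optimal pricing policy in network revenue management (NRM) is a table indexed by the date and the remaining capacities. We ask how well such a table can do when the demand parameters are unknown, so that inventory feedback must replace estimation. For one scarce product with an unknown location parameter, we show that the minimax regret over $k$ periods is asymptotic to an explicit constant times $k^{1/3}$. An asymptotically optimal table is a cubic function of the inventory deviation, scaled over time by a cycloid. For networks with $m\ge2$ linearly independent resources whose consumption is well-separated, the local minimax regret has exact order $k^{d/(2m+d)}$, where $d\ge1$ counts the parameters that optimal resource consumption does not reveal. For general parametric models in which these parameters all affect the optimal prices, a table attains $O(\sqrt k)$ regret if and only if $d\le 2m$.

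*Key words:* network revenue management, self-adjusting control, parametric demand models, feedback policies, minimax regret

## 1. Introduction

A seller prices several products that draw on non-replenishable resources over a season of $k$ periods. If she knows the demand function, she needs only the date and the remaining capacities to act optimally (Gallego and van Ryzin 1997). We call a policy of this form a *table*.

Chen, Jasin and Duenyas (2021), henceforth CJD, let the demand parameters be unknown. Their heuristics estimate the parameters and then adjust prices in response to deviations from the sales plan. They observe that this adjustment, though designed to absorb noise, also offsets part of the estimation error. How much of the estimator's job can the adjustment do alone, and what is the best way to do it?

The difficulty is clearest when capacity is scarce. The optimal sales path is then the same in a strong market and a weak one, but the optimal price is not. A table can charge different prices in the two markets only if their inventories differ. It must therefore leave the plan on purpose, and return to it before the season ends.

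Three streams of work are related. The first studies pricing and learning with no restriction on what the seller stores. Broder and Rusmevichientong (2012) identified the $\sqrt k$ and $\log k$ regimes without capacity constraints. For NRM, CJD obtained regret $O(\sqrt k)$ for general parametric models and $O(\log^2k)$ for well-separated ones. Besbes and Zeevi (2012) and Miao and Wang (2025) treat nonparametric demand, and Ao et al. (2026) study the value of prior information. These policies keep estimates in addition to the inventory.

The second stream uses a backlog as a price signal. Backpressure lets queue lengths act as Lagrange multipliers, and Huang et al. (2014) show that explicit learning improves on it. Dual descent with a constant step is similar and has regret $O(\sqrt k)$ in online allocation (Balseiro et al. 2023). This work analyzes particular feedback rules, whereas we optimize over all of them.

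The third stream concerns limited memory, from Hellman and Cover (1970) to Lyu and Huang (2026) and Kutay et al. (2026). There the memory is a register of given size. Ours is the inventory, which is noisy and costly to move. The idea of signaling through a controlled state goes back to Witsenhausen (1968). We know of no published characterization of the regret of pricing tables under unknown demand.

**Table 1. Regret against the deterministic upper bound**

| Demand | Policy | Regret | Source |
|---|---|---|---|
| Known | Table | $O(\log k)$ | Jasin (2014) |
| General parametric | Stores an estimate | $O(\sqrt k)$ | CJD |
| Well-separated | Stores an estimate | $O(\log^2k)$ | CJD |
| One product, unknown location | Best table | $\sim h(3\pi\sigma^2bW/4)^{2/3}k^{1/3}$ | Theorem 1 |
| Network, well-separated in consumption | Best table | $\Theta(k^{d/(2m+d)})$ | Corollary 1 |
| Network, general parametric, $d_0=d$ | Best table | $O(\sqrt k)$ iff $d\le2m$ | Corollary 1 |

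**Our contributions.**

1. For one scarce product, we determine the leading constant of the minimax regret and a closed-form table that attains it. The lower bound covers all tables, including discontinuous and randomized ones. It rests on an entropy inequality that ties lost revenue to the sensitivity of mean inventory to the unknown parameter.

2. For networks, we determine the regret exponent. It decreases with the number of resources and increases with the number of hidden parameters. It can be arbitrarily close to $0$ or to $1$. The matching table spreads one parameter over several inventories, or packs several parameters into one, by moving labeled regions of the inventory space around one another.

## 2. Problem Formulation

**Notation.** We write $|\cdot|$ for the maximum norm. The letters $K$ and $c$ denote positive constants that may change from line to line and do not depend on $k$ or the true parameter. Other notation introduced in a proof is local to that proof.

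**The model.** There are $n$ products. The consumption matrix $A$ has nonnegative integer entries, no zero column, and rank $m$. Let $\bar A$ consist of $m$ linearly independent rows of $A$, and let $\bar A^+$ be a right inverse of $\bar A$. The initial capacity is $C_0=kC$, where $C\succ0$.

At time $t=0,\dots,k-1$, the seller posts a price vector $p_t$ in a compact box $\mathcal P\subset\mathbb R^n_+$, or the turn-off price $p^\infty$, which stops all sales. At most one unit is sold per period. The sales vector $D_t\in\{0,1\}^n$ has conditional mean $\lambda(p_t;\theta)$, and $C_{t+1}=C_t-AD_t$ must stay nonnegative. The parameter $\theta\in\Theta\subset\mathbb R^q$ is unknown.

Let $r(\lambda;\theta)$ be the revenue rate as a function of the demand rate. Let $\lambda^D(\theta)$ maximize it subject to $A\lambda\preceq C$, with price $p^D(\theta)$, value $r^D(\theta)$ and dual solution $\mu(\theta)\succeq0$. We assume the following uniformly on a neighborhood of $\Theta$.

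**A1.** $\lambda$ is $C^1$ in $(p,\theta)$ with bounded derivatives. The map $\lambda(\cdot;\theta)$ is a bijection from $\mathcal P$ onto a convex set $\Lambda_\theta$, with Lipschitz inverse $p(\cdot;\theta)$.

**A2.** $-KI\preceq\nabla^2_{\lambda\lambda}r\preceq-cI$.

**A3.** $\Lambda_\theta$ contains a ball of fixed radius around $\lambda^D(\theta)$.

**A4.** Turning off is strictly suboptimal: $r^D(\theta)-\mu(\theta)'C\ge c$.

**Tables and the performance metric.** A *table* $\mathsf T$ draws $p_t$, given the past, from a distribution that depends only on $(t,C_t)$. It may be designed with knowledge of $k,A,C,\Theta$ and the demand family. Define
$$\rho^{\mathsf T}(k;\theta)=kr^D(\theta)-\mathbf E_\theta\sum_tp_t'D_t,\qquad \rho^*(k)=\inf_{\mathsf T}\sup_{\theta\in\Theta}\rho^{\mathsf T}(k;\theta).$$
The *loss* of an action is
$$\mathcal L(p;\theta)=r^D(\theta)-p'\lambda(p;\theta)-\mu(\theta)'A\big(\lambda^D(\theta)-\lambda(p;\theta)\big),$$
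where $p^\infty$ earns zero. Write $\mathcal L_t=\mathcal L(p_t;\theta)$. The optimality conditions and A2–A4 give
$$\rho^{\mathsf T}(k;\theta)=\sum_t\mathbf E_\theta\mathcal L_t+\mu(\theta)'\mathbf E_\theta C_k,\qquad \mathcal L(p;\theta)\asymp|\lambda(p;\theta)-\lambda^D(\theta)|^2.\tag{1}$$

## 3. One Scarce Product

Let $n=1$, $A=1$, and
$$\lambda(p;\theta)=F(p-\theta),\qquad\Theta=[-W/2,W/2],$$
where $F$ is $C^3$ and $F'<0$. This covers linear, exponential and logit demand with an unknown intercept. Let $F(p^\circ)=C$. We assume that $p^\circ+\Theta$ lies in the interior of $\mathcal P$ and that $\mu(\theta)>0$ on $\Theta$. Thus $p^D(\theta)=p^\circ+\theta$. The width $W>0$ need not be small. Put
$$\sigma^2=C(1-C),\qquad b=-F'(p^\circ),\qquad h=-\tfrac12r''(C;\theta).$$
Since $r(\lambda;\theta)=\theta\lambda+\lambda F^{-1}(\lambda)$, the curvature $h$ does not depend on $\theta$.

### 3.1. Cycloid Self-adjusting Control (CSC)

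Define the cycloid $w:[0,1]\to\mathbb R_+$ by
$$w\Big(\frac{\varphi-\sin\varphi\cos\varphi}{\pi}\Big)=\pi^{-2/3}\sin^2\varphi,\qquad0\le\varphi\le\pi .$$
Direct calculation gives
$$w''=-\frac1{2w^2},\qquad w'^2\le\frac1w,\qquad\int_0^1w'^2=\pi^{2/3},\qquad\int_0^1\frac1w=2\pi^{2/3}.\tag2$$
Let $X_t=\sum_{s<t}D_s-tC$ be the excess of sales over the plan. It is a function of $(t,C_t)$.

---

**Cycloid Self-adjusting Control (CSC)**

Tuning parameter: $W'>W$ such that $p^\circ\pm W'/2\in\mathcal P$.

a. With $B=(3\sigma^2bW'/4)^{1/3}$ and $\alpha=k^{-3/4}$, set $w_t=Bk^{2/3}\,w\big(\alpha+(1-2\alpha)t/k\big)$.

b. Let $f(x)=\frac{W'}4(3x-x^3)$ on $[-1,1]$, extended continuously by constants.

c. At time $t$, post $p^\circ+f(X_t/w_t)$ if a unit remains, and $p^\infty$ otherwise.

---

THEOREM 1. (EXACT REGRET OF THE BEST TABLE) *In the setting of this section,*
$$\lim_{k\to\infty}\frac{\rho^*(k)}{k^{1/3}}=h\Big(\frac{3\pi\sigma^2bW}{4}\Big)^{2/3}.$$
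*The regret of CSC is at most $\big(h(3\pi\sigma^2bW'/4)^{2/3}+o(1)\big)k^{1/3}$, uniformly on $\Theta$.*

To see where the two shapes come from, let $f(y)=\theta$. Under CSC, $X_t$ tracks $yw_t$, where the posted price is correct. Carrying the inventory along this path costs about $hy^2(w_{t+1}-w_t)^2$ per period. Reacting to demand noise costs about $h\sigma^2bf'(y)/(2w_t)$. The cycloid balances these costs over time. Their totals are proportional to $y^2$ and $f'(y)$, and the cubic, for which $f'(y)\propto1-y^2$, makes the sum the same for every $\theta$.

REMARK 1. The known-demand rule of Jasin (2014), on which CJD build, lowers the target demand rate by $X_t/(k-t)$. The slope of CSC is of order $\min(t,k-t)^{-2/3}$ away from the two ends. It is symmetric in time, and at mid-season it is larger by a factor of order $k^{1/3}$.

## 4. Networks

### 4.1. Hidden parameters

Let $g(\theta)=\bar A\lambda^D(\theta)$ be the planned consumption rate. We work near a base point $\theta^\circ$.

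**A5.** Near $\theta^\circ$, the map $p^D$ is $C^1$, the set of binding constraints is constant, and $\nabla g$ has constant rank.

**A6.** There are exploration prices $\tilde p^{(1)},\dots,\tilde p^{(\tilde q)}$ such that the derivative of $\theta\mapsto(\bar A\lambda(\tilde p^{(i)};\theta))_{i\le\tilde q}$ at $\theta^\circ$ is injective. For $\theta$ near $\theta^\circ$, the set $\Lambda_\theta$ contains a fixed ball around each $\lambda(\tilde p^{(i)};\theta^\circ)$.

A6 is the analog of CJD's exploration condition for resource consumption, which is all that a table sees. We call the family *well-separated in consumption* if the single price $p^D(\theta^\circ)$ satisfies A6. When $A$ has full column rank, this follows from CJD's well-separated condition. Define
$$d=\dim\ker\nabla g(\theta^\circ),\qquad d_0=\operatorname{rank}\big(\nabla p^D(\theta^\circ)\big|_{\ker\nabla g(\theta^\circ)}\big).$$
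Thus $d$ counts the *hidden* parameters, which leave planned consumption unchanged, and $d_0\le d$ counts those that move the optimal prices.

THEOREM 2. (LOWER BOUND) *Suppose that A1–A5 hold, $d_0\ge1$, and $\Theta$ is a neighborhood of $\theta^\circ$. Then $\rho^*(k)\ge ck^{d_0/(2m+d_0)}$ for all large $k$.*

THEOREM 3. (UPPER BOUND) *Suppose that A1–A6 hold, $m\ge2$, and $\Theta$ is a sufficiently small neighborhood of $\theta^\circ$. Then $\rho^*(k)\le K(k^{d/(2m+d)}+\sqrt k)$. If the family is well-separated in consumption, $\sqrt k$ can be replaced by $\log^2k$.*

COROLLARY 1. *Assume the hypotheses of Theorem 3 and $d\ge1$.*

*(a) If the family is well-separated in consumption, then $\rho^*(k)\asymp k^{d/(2m+d)}$.*

*(b) If $d_0=d$, then $\rho^*(k)=O(\sqrt k)$ if and only if $d\le2m$. For $d\ge2m$ we have $\rho^*(k)\asymp k^{d/(2m+d)}$.*

For (a), suppose that a direction $v$ is annihilated by both $\nabla g$ and $\nabla p^D$. The chain rule gives $\bar A\nabla_\theta\lambda\,v=0$ at $p^D(\theta^\circ)$, so $v=0$. Hence $d_0=d$.

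The exponent reflects a volume count. Regret $k\varepsilon^2$ requires about $\varepsilon^{-d}$ distinct prices. Each needs a region of about $\varepsilon^{-m}$ inventory states, because confining noisy sales more tightly is too costly. All these regions must lie within distance $k\varepsilon$ of the plan. Hence $\varepsilon^{-d-m}\lesssim(k\varepsilon)^m$.

REMARK 2. The following examples assume A1–A5 and $m\ge2$.

(i) *Unknown market size.* If $\lambda(p;\theta)=\theta F(p)$ and all constraints bind, then $d=1$ and the exponent is $1/(2m+1)$. Every additional independent resource lowers it.

(ii) *Unknown intercepts.* For linear demand with $m=n$ and binding constraints of rank $s\ge1$, the plan $\lambda^D$ ranges over a face of dimension $n-s$. So $d=s$ and the exponent is $s/(2n+s)$.

(iii) *Unknown price sensitivities.* Let $\lambda_j=a_je^{-\theta_jp_j}$ and let all constraints bind, so that $d=n$. Perturbing one price at a time verifies A6. Here $p^D_j=1/\theta_j+\nu_j$ with $\nu=A'\mu$. A variation that fixes $p^D$ and $g$ satisfies $A\operatorname{diag}(p_j\lambda_j\theta_j^2)\dot\nu=0$, with $\dot\nu$ in the row space of $A$. This forces $\dot\nu=0$ and $\dot\theta=0$, so $d_0=n$. For $n>2m$ the exponent is $n/(2m+n)>1/2$, and no table matches the rate that CJD obtain by estimation.

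### 4.2. Moving Box Control (MBC)

By the constant rank theorem, we may change coordinates so that $\theta^\circ=0$, $\theta=(\alpha,\beta)\in\mathbb R^{q-d}\times\mathbb R^d$, and $g$ depends only on $\alpha$. Moreover, $|g(\alpha)-g(\alpha')|\ge2\kappa|\alpha-\alpha'|$ for some $\kappa\in(0,1]$. Take $\Theta\subset[-\varepsilon_0/2,\varepsilon_0/2]^q$. For $0\le j\le J$, set
$$\varepsilon_j=2^{-j}\varepsilon_0,\quad N_j=\lceil2^{(j+1)d/m}\rceil,\quad R_j=Q(J-j+1)2^j,\quad\tau_j=\frac{2N_jR_j}{\kappa\varepsilon_j}.$$
Durations are rounded to integers without further comment.

**Labels and boxes.** A *level-$j$ label* is a point of $\varepsilon_j\mathbb Z^q\cap(-\varepsilon_0,\varepsilon_0)^q$. Assign distinct indices $i_j(\beta)\in\{0,\dots,N_j-1\}^m$ to the level-$j$ values of $\beta$, with $i_0(0)=0$.

A *box* is a half-open cube in $\mathbb R^m$, and its radius is half its side. The level-$j$ *home box* of a label $(\alpha,\beta)$ at time $t$ has center $tg(\alpha)+2R_ji_j(\beta)$ and radius $R_j$.

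**Pricing rule.** MBC fixes in advance, for each date, a vector $\xi_t$ and a family of disjoint labeled boxes. Its state is $Y_t=\bar A\sum_{s<t}(D_s-\xi_s)$, which is a function of $(t,C_t)$.

Suppose $Y_t$ lies in a box labeled $a$, at distances $z_i^-$ and $z_i^+$ from its lower and upper faces in coordinate $i$. The posted price is
$$p\big(\lambda^D(a)+\xi_t+\bar A^+u;\,a\big),\qquad u_i=\psi(z_i^-)-\psi(z_i^+),\qquad\psi(z)=\frac{v_0}{1+(z-H)^+/K_1}.\tag3$$
So the label acts as an estimate, and $u$ pushes the state away from the faces. MBC posts $p^\infty$ if $Y_t$ lies in no box, if some product cannot be supplied, or if $t\ge T$.

For exploration, put $\xi^{(i)}=\lambda(\tilde p^{(i)};0)-\lambda^D(0)$ and
$$p_a^{(i)}=p(\lambda^D(a)+\xi^{(i)};a),\qquad F_a^{(i)}(\theta)=\bar A\big[\lambda(p_a^{(i)};\theta)-\lambda(p_a^{(i)};a)\big].$$
In the well-separated case, $\tilde q=1$ and $\xi^{(1)}=0$.

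---

**Moving Box Control (MBC)**

Tuning parameters: $v_0,K_1,H,c_2,L,\varepsilon_0,Q,J,T$, chosen in Section EC.4.

By default, $\xi_t=0$ and a box labeled $a$ moves with velocity $g(a)$. Until time $\tau_0$, the only box is the level-0 home of label $0$.

**Stage 1 (Writing).** For $j=0,\dots,J-1$, start at time $\tau_j$ with the level-$j$ homes of all level-$j$ labels.

a. For $i=1,\dots,\tilde q$, let $R=R_jL^{1-i}$ be the current radius, and treat every box as follows.

- *Squeeze:* shrink it at constant speed to radius $R/L$ over $\tau_j/(4\tilde q)$ periods.
- *Release:* enlarge it at once to radius $R/2$, and use $\xi_t=\xi^{(i)}$ for $\ell_i=c_2R/\varepsilon_j$ periods.
- *Cut:* enlarge it to radius $R$, cut it into $L^m$ equal boxes with the same label, and wait $H$ periods.

b. Each resulting piece has a label $a$ and offsets $y_1,\dots,y_{\tilde q}$, where $y_i$ is the change of center at the $i$th cut. Let $\tilde\theta$ minimize $\max_i|y_i/\ell_i-F_a^{(i)}(\cdot)|$ over $[-\varepsilon_0,\varepsilon_0]^q$. The piece's *destination* is the point of $a+\varepsilon_{j+1}\{-1,0,1\}^q$ nearest to $\tilde\theta$ in each coordinate.

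c. During $[3\tau_j/2,\tau_{j+1}]$, transfer each piece into the level-$(j+1)$ home of its destination, as in Lemma EC.2. Then replace the pieces by the homes.

**Stage 2 (Holding).** Keep the level-$J$ homes until time $T-\tau_J$.

**Stage 3 (Erasing).** For $j=J-1,\dots,0$, during $[T-\tau_{j+1},T-\tau_j]$, transfer the box labeled $(\alpha,\beta)$ into the level-$j$ home of $(\alpha,\beta')$. Here $\beta'$ is $\beta$ rounded toward zero to $\varepsilon_j\mathbb Z^d$, and $\alpha$ stays at level $J$. Then replace the boxes by these homes.

---

The schedule does not depend on observed sales, so MBC is a table. Stage 3 discards what was learned, because the inventory deviations that store it must be removed before the season ends.

## 5. Closing Remarks

Inventory feedback can replace estimation, at a cost that we have found exactly for one product and up to constants for the networks in Corollary 1. The network results are local in the parameter, and MBC is intended as a proof of attainability. We have not determined the exponent when $d_0<d$, or the leading constant for networks.

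## References

Alon N, Chung FRK, Graham RL (1994) Routing permutations on graphs via matchings. *SIAM J. Discrete Math.* 7:513–530.

Ao R, Jiang J, Simchi-Levi D (2026) The value of information in resource-constrained pricing. arXiv:2603.24974.

Balseiro S, Lu H, Mirrokni V (2023) The best of many worlds: Dual mirror descent for online allocation problems. *Oper. Res.* 71:101–119.

Berry R, Gallager R (2002) Communication over fading channels with delay constraints. *IEEE Trans. Inform. Theory* 48:1135–1149.

Besbes O, Zeevi A (2012) Blind network revenue management. *Oper. Res.* 60:1537–1550.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Oper. Res.* 60:965–980.

Chen Q, Jasin S, Duenyas I (2021) Joint learning and optimization of multi-product pricing with finite resource capacity and unknown demand parameters. *Oper. Res.* 69:560–573.

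Demaine E, Fekete S, Keldenich P, Meijer H, Scheffer C (2019) Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. *SIAM J. Comput.* 48:1727–1762.

Gallego G, van Ryzin G (1997) A multiproduct dynamic pricing problem and its applications to network yield management. *Oper. Res.* 45:24–41.

Hellman M, Cover T (1970) Learning with finite memory. *Ann. Math. Statist.* 41:765–782.

Huang L, Liu X, Hao X (2014) The power of online learning in stochastic network optimization. arXiv:1404.1592.

Jasin S (2014) Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.* 62:1168–1178.

Kutay E, Eryilmaz A, Shroff N (2026) Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414.

Lyu Z, Huang Z (2026) Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.

Miao S, Wang Y (2025) Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. *Math. Oper. Res.*, doi:10.1287/moor.2022.0086.

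Stam A (1959) Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2:101–112.

Witsenhausen H (1968) A counterexample in stochastic optimum control. *SIAM J. Control* 6:131–147.

---

# Appendix

## EC.1. Proof of Theorem 1: Upper Bound

Run CSC without the capacity constraint. Enforcing the constraint removes at most $|X_k|+1$ sales. By the definition of the loss, the regret is then at most $\sum_t\mathbf E\mathcal L_t+K(1+\mathbf E|X_k|)$, computed for the unconstrained process.

**Step 1: Preliminaries.** Put $\dot w_t=w_{t+1}-w_t$. We have $w_t\asymp(k^{1/4}+\min(t,k-t))^{2/3}$, so $w_0=w_k\asymp k^{1/6}$ and $\sum_tw_t^{-3/2}=O(\log k)$. By (2), $\dot w_t=O(w_t^{-1/2})$, $\dot w_t-\dot w_{t-1}=O(w_t^{-2})$, and
$$\sum_t\dot w_t^2\sim\pi^{2/3}B^2k^{1/3},\qquad\sum_t\frac1{w_t}\sim\frac{2\pi^{2/3}}Bk^{1/3}.\tag{EC.1}$$

Let $f(y)=\theta$. Since $W'>W$, we have $|y|\le1-c$. Define
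$$U(x)=F(p^\circ+f(x)-\theta)-C,\quad x_t=X_t/w_t,\quad u_t=U(x_t),\quad z_t=\min(|x_t-y|,1).$$
Then $|u_t|\asymp z_t$. Also $\mathcal L_t=l(u_t)$ for a $C^3$ function with $l(u)=hu^2+O(|u|^3)$ and $l(u)\ge cu^2$.

For either sign, the process $\pm X_t-w_t$ has bounded increments, and its drift is at most $-c$ while it is positive. Its exponential moment of a small fixed order is therefore bounded uniformly in $t$. Hence $\mathbf E(|X_t|-w_t)^+\le K$, which gives
$$\mathbf E|X_k|=O(k^{1/6}),\qquad\mathbf E|X_t-yw_t|\le2w_t\mathbf Ez_t+K.\tag{EC.2}$$

**Step 2: A potential.** Define $\Phi\ge0$ by $\Phi(y)=0$ and $\Phi'=-l(U)/(hU)$. Then $\Phi''$ is Lipschitz, vanishes outside $[-1,1]$, and satisfies $\Phi''(y)=bf'(y)$. Moreover,
$$\Phi(x_t)-x_t\Phi'(x_t)=yu_t+O(z_t^2).$$
Let $V_t=w_t\Phi(X_t/w_t)$. The increment of $X_t$ has conditional mean $u_t$ and second moment $\sigma^2+O(z_t)$. A second-order expansion in $(X,w)$ gives
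$$\mathbf E[V_{t+1}-V_t\mid X_t]=-\frac{\mathcal L_t}h+y\dot w_tu_t+\frac{\sigma^2bf'(y)}{2w_t}+O\Big(|\dot w_t|z_t^2+\frac{z_t}{w_t}+w_t^{-3/2}\Big).$$
The mean increment of $X_t-yw_t$ is $\mathbf Eu_t-y\dot w_t$. Summation by parts and (EC.2) therefore give
$$\sum_t\dot w_t\mathbf Eu_t=y\sum_t\dot w_t^2+O\Big(k^{1/6}+\sum_t\frac{\mathbf Ez_t}{w_t}\Big).$$

**Step 3: Summation.** Let $S=\sum_t\mathbf E\mathcal L_t$. Since $z_t^2\le K\mathcal L_t$, we have $\sum_t|\dot w_t|\mathbf Ez_t^2=o(1)S$. By Cauchy–Schwarz, $\sum_t\mathbf Ez_t/w_t\le K\sqrt S$. Using $V_0=O(k^{1/6})$ and $V_k\ge0$, we obtain
$$(1-o(1))\frac Sh\le y^2\sum_t\dot w_t^2+\frac{\sigma^2bf'(y)}2\sum_t\frac1{w_t}+K(k^{1/6}+\sqrt S).$$
Finally, $\sigma^2bf'(y)=B^3(1-y^2)$. By (EC.1), $S\le(h\pi^{2/3}B^2+o(1))k^{1/3}$, which is the claim for CSC. Letting $W'\downarrow W$ gives the upper bound on $\rho^*$. □

## EC.2. Proof of Theorem 1: Lower Bound

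Suppose that, along a sequence $k\to\infty$, some tables have worst-case regret at most $h\Gamma k^{1/3}$. We show that $\Gamma^{3/2}\ge3\pi\sigma^2bW/4$.

Let $u_t$ be the demand rate at time $t$ minus $C$, and let $\bar X_t(\theta)=\mathbf E_\theta X_t$. By (1) and Cauchy–Schwarz,
$$\sum_t\mathbf E_\theta u_t^2\le Kk^{1/3},\qquad|\bar X_t|\le Kk^{2/3},\qquad|\bar X_k|\le Kk^{1/3}.\tag{EC.3}$$

Also, $X_t$ is stochastically increasing in $\theta$. To see this, couple two markets so that they use the same price and the same uniform variable whenever their cumulative sales agree. Sales move by at most one per period, so the two paths cannot cross.

The key inequality follows. We prove it at the end of this section.

LEMMA EC.1. *Fix $\epsilon,M>0$. Let $\theta\pm\eta\in\Theta$ with $\eta\asymp k^{-3/8}$, and put $\kappa=\epsilon\eta k^{2/3}$. Write $\bar X_t(\theta\pm\eta)=\bar x_t\pm g_t$, and suppose that $\sum_tg_t\le M\eta k^{5/3}$. For all numbers $v_t$ with $|v_t|\le Mk^{-1/3}$,*
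$$\Gamma k^{1/3}\ge\sum_t\Big[2v_t(\bar x_{t+1}-\bar x_t)-v_t^2+\frac{\sigma^2b\eta}{2(g_t+\kappa)}\Big]-o(k^{1/3}),$$
*uniformly in $\theta$ and $(v_t)$.*

Fix a smooth function $\tilde w$ on $[0,1]$ with $\tilde w''<0$. Put $\gamma=\sqrt{-2\tilde w''}$, $E_1=\int\gamma$ and $E_2=\int\tilde w'^2$. The function
$$y(\theta)=k^{-5/3}\sum_t\gamma(t/k)^2\bar X_t(\theta)$$
is nondecreasing and bounded uniformly in $k$.

Split $\Theta$ into $\lceil k^{3/8}\rceil$ intervals of equal length $2\eta$. For one interval, let $y_\pm$ be the values of $y$ at its endpoints and $\bar y$ their average. Call the interval *good* if $y_+-y_-\le M_0\eta$. All but a fraction $K/M_0$ of the intervals are good. Since $\gamma$ is bounded below and $g_t\ge0$, the lemma applies to every good interval with a common $M$.

Choose $v_t=k^{-1/3}\bar y\,\tilde w'(t/k)/(2E_2)$. Summation by parts and (EC.3) give
$$\sum_t\tilde w'(t/k)(\bar x_{t+1}-\bar x_t)=k^{2/3}(\bar y/2+o(1)).$$
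By Cauchy–Schwarz,
$$\sum_t\frac1{g_t+\kappa}\ge\frac{(\sum_t\gamma(t/k))^2}{\sum_t\gamma(t/k)^2(g_t+\kappa)}.$$
The lemma therefore yields
$$\sigma^2b\eta E_1^2\le\Big(y_+-y_-+2\epsilon\eta\int\gamma^2\Big)\Big(\Gamma+o(1)-\frac{\bar y^2}{4E_2}\Big)^+.$$

Sum this over the good intervals. Their ranges $[y_-,y_+]$ have disjoint interiors and lengths tending to zero. Let $k\to\infty$, then $\epsilon\to0$ and $M_0\to\infty$. We obtain
$$\frac{\sigma^2bWE_1^2}2\le\int_{\mathbb R}\Big(\Gamma-\frac{y^2}{4E_2}\Big)^+dy=\frac83\Gamma^{3/2}\sqrt{E_2}.$$
Now take $\tilde w(s)=w(\alpha+(1-2\alpha)s)$ and let $\alpha\downarrow0$. By (2), $E_1\to2\pi^{2/3}$ and $E_2\to\pi^{2/3}$. This gives $\Gamma^{3/2}\ge3\pi\sigma^2bW/4$. □

**Proof of Lemma EC.1.** Let $I$ be a fair random sign, and run the table in the market $\theta+I\eta$. Expectations include $I$ unless stated otherwise.

**Step 1: The sales distribution is regular.** Let $P_t^\pm$ be the law of cumulative sales $S_t$ given $I=\pm1$, and put
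$$\iota_t=\sum_\pm\sum_{x\in\mathbb Z}\Big(\sqrt{P_t^\pm(x+1)}-\sqrt{P_t^\pm(x)}\Big)^2.$$
Fix a sign. Let $\mathcal A_t$ be the relative entropy of the law of $(S_t,D_t)$ with respect to $P_t\otimes\mathrm{Bernoulli}(C)$. Let $\mathcal B_t$ be that of $(S_{t+1},D_t)$ with respect to $P_{t+1}\otimes\mathrm{Bernoulli}(C)$. Then $\mathcal A_t\le\mathbf Eu_t^2/\sigma^2$. The two pairs determine each other, so
$$\mathcal B_t-\mathcal A_t=\operatorname{Ent}(S_{t+1})-\operatorname{Ent}(S_t).$$

Relative entropy dominates squared Hellinger distance. Apply this on $D_t=0$ and on $D_t=1$. It shows that $\sqrt{P_{t+1}}$ and $\sqrt{P_{t+1}(\cdot+1)}$ both lie within $K\sqrt{\mathcal A_t+\mathcal B_t}$ of $\sqrt{P_t}$ in $\ell^2$. Since $\operatorname{Ent}(S_k)\le\log(k+1)$,
$$\sum_t\iota_t\le Kk^{1/3}.\tag{EC.4}$$

**Step 2: Smoothing.** Put $\delta=k^{-1/4}$. Since $\kappa\asymp k^{7/24}$, we have $1/\kappa\le\delta$ for large $k$. Let $Z$ be an independent standard logistic variable, and let $a_t$ be the density of $\tilde X_t=X_t+Z/\delta$. Define
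$$G_t(z)=\mathbf E[I\mathbf 1\{\tilde X_t>z\}],\qquad H_t=G_t+\kappa a_t.$$
By stochastic monotonicity, $G_t$ is a nonnegative function convolved with the density of $Z/\delta$, and $\int G_t=g_t$. Each derivative of the logistic density is bounded by a multiple of that density. So, for $i\le3$, the $i$th derivatives of $a_t$ and $H_t$ are at most $K\delta^i$ times the functions themselves.

Drop the index $t$. Conditioning on $\tilde X_t=z$, define
$$\bar u=\mathbf E[u\mid z],\qquad\nu=\mathbf E[|u|\mid z],\qquad Q=a\operatorname{Cov}(I,u\mid z).$$
Note that $G'=-a\mathbf E[I\mid z]$. The increment of $X$ has conditional mean $u$ and second moment $\sigma^2+(1-2C)u$. Taylor expansion of the smoothing kernel gives
$$a_{t+1}-a=-(a\bar u)'+\tfrac{\sigma^2}2a''+O\big(a(\delta^3+\delta^2\nu)\big),$$
$$G_{t+1}-G=-\bar uG'+Q+\tfrac{\sigma^2}2G''+O\big(a(\delta^2+\delta\nu)\big).$$
These increments are $O(a(\delta^2+\delta\nu))$ and $O(a(\delta+\nu))$, respectively. Since $a/H\le1/\kappa\le\delta$, the relative increments of $a$ and $H$ are both $O(\delta^2+\delta\nu)$.

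**Step 3: An entropy inequality.** The following computation is a controlled, two-density variant of de Bruijn's identity (Stam 1959). Put
$$\Phi_t=\log(H_t/a_t^2),\quad\Psi_t=\int a_t\Phi_t,\quad s=\frac{a'}a,\quad\omega=\frac{H'}H-s,\quad\chi=\frac{\kappa a}H\in(0,1].$$
Write $\approx$ for equality up to $O(\delta^3+\delta^2\mathbf E|u_t|)$. By (EC.3), these errors sum over $t$ to $O(k^{1/4})$.

We have $\Phi_t'=\omega-s$ and $\Phi_t^{(i)}=O(\delta^i)$ for $1\le i\le3$. Expanding $\Phi_t(\tilde X_{t+1})$ and integrating by parts,
$$\int(a_{t+1}-a)\Phi_t\approx\int a\Big[\bar u(\omega-s)+\tfrac{\sigma^2}2(s^2-s\omega)\Big].$$
By Step 2, $\int(a_{t+1}-a)=0$, and $\chi'=-\chi\omega$,
$$\begin{aligned}\int a_{t+1}(\Phi_{t+1}-\Phi_t)&\approx\int\frac aH\Big[-\bar uH'-\kappa a\bar u'+\tfrac{\sigma^2}2H''+Q\Big]\\&=\int a\Big[-\bar u(\omega+s)+\bar u\chi(s-\omega)+\tfrac{\sigma^2}2\omega(\omega+s)\Big]+\int\frac{aQ}H.\end{aligned}$$

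Let $\zeta=\frac{\sigma^2}4[(2-\chi)s+\chi\omega]$. Then $\zeta=O(\delta)$. Its mean under $a$ is zero, because $a\zeta=\frac{\sigma^2}4(2a-a\chi)'$. Also $\zeta^2\le\frac{\sigma^4}4(s^2+\omega^2)$, because $(2-\chi)^2+\chi^2\le4$. Adding the two displays gives, up to the same error,
$$\tfrac{\sigma^2}2(\Psi_{t+1}-\Psi_t)\ge-2\mathbf E[u\zeta(\tilde X)]+\mathbf E\zeta(\tilde X)^2+\tfrac{\sigma^2}2\int\frac{aQ}H.$$

For any $x=O(\delta)$ and any action, $\mathcal L/h\ge2ux-x^2-K\delta^3$. This follows from $\mathcal L=hu^2+O(|u|^3)$ when $|u|$ is at most a large multiple of $\delta$, and from $\mathcal L\ge cu^2$ otherwise. Apply it with $x=\zeta(\tilde X)+v_t$ and add. Up to the same error,
$$\frac{\mathbf E\mathcal L_t}h+\tfrac{\sigma^2}2(\Psi_{t+1}-\Psi_t)\ge2v_t(\bar x_{t+1}-\bar x_t)-v_t^2+\tfrac{\sigma^2}2\int\frac{aQ}H.\tag{EC.5}$$

The quantity $\Psi_t$ is the entropy of $a_t$ plus $\int a_t\log(H_t/a_t)$. The first term exceeds its initial value by at most $\log(k+1)$. The second lies between $\log\kappa$ and $\log(g_t+\kappa)$. Hence $\Psi_k-\Psi_0\le K\log k$.

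By Cauchy–Schwarz,
$$\int\frac{aQ}H\ge\frac{b\eta}{g_t+\kappa}-\frac{\|Q-b\eta a\|_1}\kappa.$$
After summing (EC.5), it remains to show that
$$\sum_t\|Q_t-b\eta a_t\|_1=o(\eta k).\tag{EC.6}$$

**Step 4: The price cannot depend on the market.** Let $u^\circ=\lambda(p_t;\theta)-C$. For every action, including $p^\infty$,
$$u=u^\circ+\eta I\big(b+O(|u^\circ|+\eta)\big).$$
Because the policy is a table, $u^\circ$ is independent of $(I,Z)$ given $X_t$. With $\bar I(x)=\mathbf E[I\mid S_t=x]$, it follows that
$$\operatorname{Cov}(I,u^\circ\mid z)=\operatorname{Cov}(\bar I(S_t),u^\circ\mid z).$$

Let $V(x)=(\sqrt{P^+_t(x)},\sqrt{P^-_t(x)})$, and set $\bar I=0$ where $V=0$. Since $\bar I(x)$ is a Lipschitz function of the direction of $V(x)$,
$$\|V(x)\|_2\,|\bar I(x)-\bar I(x')|\le K\|V(x)-V(x')\|_2.$$
Let $N$ be the integer nearest to $Z/\delta$. Then $S_t+N$ is a function of $\tilde X_t$, so
$$\mathbf E\operatorname{Var}(\bar I(S_t)\mid\tilde X_t)\le\mathbf E\big(\bar I(S_t)-\bar I(S_t+N)\big)^2\le K\iota_t\mathbf EN^2\le K\iota_t/\delta^2.$$
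Also $0\le1-\operatorname{Var}(I\mid z)\le|G'|/a$. With $e_t=\mathbf Eu_t^2+\eta^2$, these bounds give
$$\|Q_t-b\eta a_t\|_1\le K\big(\delta^{-1}\sqrt{\iota_te_t}+\eta\sqrt{e_t}+\eta\|G_t'\|_1\big).$$

By (EC.3) and (EC.4), the first two terms sum to $O(k^{7/12}+\eta k^{2/3})=o(\eta k)$. For the third term,
$$\|G''\|_1\le\|G'(\cdot+1)-G'\|_1+\|G'''\|_1\le K(\sqrt{\iota_t}+\delta^2),$$
so $\sum_t\|G_t''\|_1\le Kk^{2/3}$. Landau's inequality $\|G'\|_1^2\le4\|G\|_1\|G''\|_1$ then gives
$$\sum_t\|G_t'\|_1\le K\big(M\eta k^{5/3}\cdot k^{2/3}\big)^{1/2}=o(k).$$
This proves (EC.6). □

## EC.3. Proof of Theorem 2

Fix a table, and define $\varepsilon$ by $k\varepsilon^2=1+\sup_\theta\rho^{\mathsf T}(k;\theta)$. We may assume that $\varepsilon$ is below a small constant, since otherwise the regret is linear. Let $Y_t=\bar A\sum_{s<t}D_s\in\mathbb Z^m$, which determines $C_t$.

**Step 1: Different parameters need different states.** By A5, $\Theta$ contains a $d_0$-dimensional surface patch on which $g$ equals a constant $g_0$ and $|p^D(\theta)-p^D(\theta')|\ge c|\theta-\theta'|$. By (1), A1 and A4, every action satisfies
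$$\mathcal L(p;\theta)+\mathcal L(p;\theta')\ge c|\theta-\theta'|^2$$
on this patch. Choose a set $\Theta_\varepsilon$ of at least $c\varepsilon^{-d_0}$ points of the patch, separated so that the right side exceeds $128\varepsilon^2$.

By (1), Cauchy–Schwarz and orthogonality of martingale increments,
$$\mathbf E_\theta|Y_t-tg_0|^2\le K(k^2\varepsilon^2+k)\le Kk^2\varepsilon^2.$$
Choose $K'$ so that $|Y_t-tg_0|\le K'k\varepsilon$ with probability at least $7/8$. Let $U_{t,\theta}$ be the set of lattice states in this ball at which the table's expected loss at time $t$ under $\theta$ is at most $64\varepsilon^2$. For fixed $t$, the sets $U_{t,\theta}$ with $\theta\in\Theta_\varepsilon$ are disjoint.

**Step 2: Choosing a date.** Let $\ell=\lfloor c_1/\varepsilon^2\rfloor\le k/2$, where $c_1$ is small. By Markov's inequality, each $\theta$ satisfies
$$\mathbf E_\theta\mathcal L_t\le8\varepsilon^2,\qquad\sum_{s=t-\ell}^{t-1}\mathbf E_\theta\mathcal L_s\le8c_1$$
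for at least half of the dates $t\in[\ell,k-1]$. Fix a date at which this holds for at least half of $\Theta_\varepsilon$. For these parameters, $\mathbb P_\theta(Y_t\in U_{t,\theta})\ge3/4$.

**Step 3: Each parameter needs many states.** Replace the last $\ell$ demands before $t$ by independent draws with mean $\lambda^D(\theta)$. By A3, all their outcome probabilities are bounded below. By the chain rule and (1), the relative entropy of the original law with respect to the modified one is at most $Kc_1$. For small $c_1$, Pinsker's inequality shows that $Y_t\in U_{t,\theta}$ has modified probability at least $1/2$.

Under the modified law, every value of $Y_t$ has probability at most $K\ell^{-m/2}$. To see this, select $m$ products with independent columns. Condition on $Y_{t-\ell}$ and on all later sales of the other products. Except with exponentially small probability, at least $c\ell$ periods remain. Their outcome counts are multinomial on $m+1$ outcomes and are determined by $Y_t$. Stirling's formula gives the bound.

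So $U_{t,\theta}$ has at least $c\varepsilon^{-m}$ points. Disjointness gives $\varepsilon^{-d_0-m}\le K(k\varepsilon)^m$, that is, $k\varepsilon^2\ge ck^{d_0/(2m+d_0)}$. □

## EC.4. Proof of Theorem 3

We choose the constants in the order $v_0,K_1,H/\log k,c_2,L,\varepsilon_0,Q$, and then take $k$ large. By A3 and A6, the price (3) is well defined for small $v_0$ and $\varepsilon_0$.

Let $J$ be the largest integer with $\tau_J\le k/8$. Outside the well-separated case, require also $4^J\le\sqrt k$. Let $n_e$ count the periods with $\xi_t\ne0$. Then $n_e\le K\sum_jR_j/\varepsilon_j\le K4^J$, and $n_e=0$ in the well-separated case. Set $T=k-K_2(n_e+R_0)$ for a large constant $K_2$. For large $k$ we have $T\ge k/2$.

Let $j(t)$ be the index $j$ in force at time $t$. It is $0$ before $\tau_0$ and $J$ in Stage 2. Call an instantaneous enlargement, cut or replacement a *jump*. There are $O(J)$ jump times. We prove the next lemma at the end of this section.

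LEMMA EC.2. *The transfers can be arranged so that the boxes at time $t$ are disjoint and have radii at least $c_LR_{j(t)}$. Apart from jumps, each face of a box labeled $a$ moves with velocity $g(a)+O(\varepsilon_{j(t)})$. Neither $c_L>0$ nor the implied constant depends on $\varepsilon_0$ or $Q$.*

For large $k$ we have $R_j\ge Q(J+1)\ge cQ\log k$, with $c$ independent of $Q$. By choosing $Q$, we can thus make every radius exceed any prescribed multiple of $H$.

We ignore capacity until Step 4. Follow the *current box* of the state through motions, enlargements and replacements, and let $a_t$ be its label. During the wait after a cut, the current box is whichever piece contains $Y_t$. Such a piece exists, since the state starts the wait within $R/2$ of the center and has bounded steps. The state is *lost* when it first falls outside its current box. All sums in Steps 1–3 stop at that time.

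By (3) and A1, the drift of $Y_t$ is $g(a_t)+u_t+O(|\theta-a_t|)$. Apart from jumps, the distances $z_i^-$ and $z_i^+$ therefore have increments bounded by a constant $b_0$. Their drifts differ from $u_{t,i}$ and $-u_{t,i}$, respectively, by at most
$$e_t=K\big(|\theta-a_t|+\varepsilon_{j(t)}\big).$$
We take $\varepsilon_0$ so small that $e_t\le v_0/4$ for every label.

**Step 1: The state is rarely lost.** Fix a coordinate and let $z_t=\min(z^-,z^+)$. If $z_t\le H$, the near face pushes with strength $v_0$ and the far face with strength at most $v_0/4$. The drift of $z_t$ is then at least $v_0/2$. Crossing into a neighboring piece during a wait replaces a signed distance by its absolute value, which only helps.

With $\gamma=v_0/(2b_0^2)$, Hoeffding's lemma gives, in all cases,
$$\mathbf E[e^{-\gamma z_{t+1}}\mid\text{past}]\le e^{-\gamma v_0/4}e^{-\gamma z_t}+e^{-\gamma(H-b_0)}.$$
Enlargements and replacements do not decrease $z_t$, a cut leaves $z_t\ge0$, and $z_0\ge H$. At any time when the state can be lost, either no cut has occurred or at least $H$ periods have passed since the last one. The probability of loss at that time is thus at most $Ke^{-cH}$. Taking $H/\log k$ large makes the total probability of loss at most $k^{-2}$.

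**Step 2: The cost of confinement.** Holding a random walk in a region of width $R$ costs order $R^{-2}$ per period, as in the tradeoff of Berry and Gallager (2002). We need a version that tolerates a wrong label.

Fix a coordinate and let $V=-\int_0^{z^-}\psi-\int_0^{z^+}\psi$, so that $|V|\le K\log k$. Let $x$ and $y$ be the larger and smaller of $\psi(z^\pm)$. We have $|\psi'|\le\psi^2/(v_0K_1)$. Over a distance $b_0\le K_1/2$, the function $\psi$ changes by at most a factor of two. For large $K_1$, Taylor's theorem gives, outside jumps and waits,
$$\mathbf E[V_{t+1}-V_t\mid\text{past}]\le-(x-y)^2+2xe_t+\frac{x^2}8\le-\frac{x^2}4+y^2+8e_t^2.$$
Here $|u_{t,i}|\le x$ and $y\le K/R_{j(t)}\le K\varepsilon_{j(t)}$. Each jump and each wait contributes $O(\log k)$. Therefore
$$\mathbf E\sum_t|u_t|^2\le K\log^2k+K\,\mathbf E\sum_t\big(|\theta-a_t|^2+\varepsilon_{j(t)}^2\big).\tag{EC.7}$$

**Step 3: Accuracy of the labels.** By A1 and A6, for small $\varepsilon_0$ there is $c_s>0$, independent of $\varepsilon_0$, such that
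$$\max_i|F_a^{(i)}(\theta')-F_a^{(i)}(\theta'')|\ge c_s|\theta'-\theta''|$$
for all labels $a$ and all $\theta',\theta''\in[-\varepsilon_0,\varepsilon_0]^q$. Call a level-$j$ label *accurate* if $|a-\theta|\le\frac34\varepsilon_j$. The initial label is accurate.

Suppose that the level-$j$ label $a$ is accurate, and consider the $i$th release. The state starts within $R/L$ of the center. While it is within $R/4$, its drift relative to the center is $F_a^{(i)}(\theta)+O(1/R)$, by (3) and A1. Choose $c_2\le1/(4\tilde q)$ small enough that $\ell_i|F_a^{(i)}(\theta)|\le R/16$, and take $L\ge32$. Note that
$$R\varepsilon_j\ge L^{-\tilde q}Q\varepsilon_0(J-j+1).$$
For large $Q$, the following three statements therefore hold.

- The accumulated $O(1/R)$ drift is at most $R/L$.
- The movement relative to the box during the next wait is at most $R/L$.
- By the maximal Azuma inequality, the martingale part stays within $R/L$, except with probability $2m\exp(-cR\varepsilon_j/L^2)\le8^{-(J-j)}/\tilde q$.

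Outside the exceptional event, the state stays within $R/4$ of the center during the release. The piece it occupies at the end of the wait satisfies $|y_i-\ell_iF_a^{(i)}(\theta)|\le5R/L$. If this holds for all $i$, then for large $L$,
$$|\tilde\theta-\theta|\le\frac{10\varepsilon_j}{c_2c_sL}\le\frac{\varepsilon_j}{16}.$$
Some point of $a+\varepsilon_{j+1}\{-1,0,1\}^q$ is within $\varepsilon_j/4$ of $\theta$. The destination is thus within $\varepsilon_j/4+\varepsilon_j/8=\frac34\varepsilon_{j+1}$ of $\theta$, so it is accurate.

Let $j^*$ be the first level whose destination is inaccurate, with $j^*=J$ if there is none. Then $\mathbb P(j^*=j)\le8^{-(J-j)}$, so $\mathbf E\varepsilon_{j^*}^2\le2\varepsilon_J^2$. From level $j^*$ on, Stage 1 changes the label by at most $\varepsilon_{j^*}$ in total. By time $t$, Stage 3 changes it by at most $\varepsilon_{j(t)}$. Hence $|\theta-a_t|\le K(\varepsilon_{j(t)}+\varepsilon_{j^*})$. The last expectation in (EC.7) is therefore at most
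$$K\Big(k\varepsilon_J^2+\sum_j\tau_j\varepsilon_j^2\Big)\le K\Big(k4^{-J}+\sum_j(J-j+1)N_j\Big)\le K(k4^{-J}+\log^2k).\tag{EC.8}$$
For the final inequality, the sum is $O(N_J)=O(k4^{-J})$ if $d\ge1$, and $O(J^2)$ if $d=0$.

**Step 4: Capacity and regret.** If the state is not lost, then $|Y_T-Tg(a_T)|\le R_0$. Every row of $A$ is a linear combination of the rows of $\bar A$, so
$$C_T=kC-TA\lambda^D(a_T)+O(n_e+R_0).$$
For large $K_2$, this dominates every column of $A$. Capacity is nonincreasing over time, so the constraint never interferes on this event. By A5, the constraints that bind at $\theta$ also bind at $a_T$. Hence $\mu(\theta)'C_k=O(n_e+R_0)$.

Before time $T$ we have $\mathcal L_t\le K(|u_t|^2+|\theta-a_t|^2+\mathbf 1\{\xi_t\ne0\})$. The last $k-T$ periods cost $O(n_e+R_0)$, and the event of loss costs $O(1)$. By (1), (EC.7) and (EC.8),
$$\rho^{MBC}(k;\theta)\le K(k4^{-J}+n_e+\log^2k).$$
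By the maximality of $J$, either $4^J\ge ck^{2m/(2m+d)}$, or we are outside the well-separated case and $4^J\ge\sqrt k/4$. Both claims follow. □

The proof of Lemma EC.2 uses a routing statement. Demaine et al. (2019) prove closely related results in the plane.

LEMMA EC.3. *Let $m\ge2$ and $0<\eta\le D$. Let $(x_i)$ and $(y_i)$ be finite $\eta$-separated families in $\mathbb R^m$ with $|x_i-y_i|\le D$. There are $K_mD$-Lipschitz paths on $[0,1]$ from $x_i$ to $y_i$ that are $\eta/16$-separated at all times. The constant $K_m$ depends only on $m$.*

**Proof of Lemma EC.3.** We use the following consequence of the bounds of Alon et al. (1994) for paths and Cartesian products. Every permutation of the grid $\{1,\dots,N\}^m$ is a product of at most $K_mN$ rounds, each of which exchanges the endpoints of vertex-disjoint edges.

Scale so that $\eta=8$. Move each $x_i$ straight to an integer point within distance one whose first coordinate is even. Assign to each $y_i$ such a point with odd first coordinate, from which its path will finish in a straight line. All these lattice points are distinct.

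Partition the lattice into cubes of side $\lceil D\rceil+2$, and color the cubes by their indices modulo 3. The tripled cubes of one color are disjoint. Process the $3^m$ colors in turn. In each tripled cube, apply the permutation that exchanges the start and target of every point starting in the central cube, and fixes all other sites. This takes $O(D)$ rounds in total.

To perform an exchange along an edge, move its occupants by $+1/4$ and $-1/4$ in another coordinate, slide them past each other, and move them back. Disjoint edges and vertices are at distance at least one, so all points stay at least $1/2$ apart. Each path has length $O(D)$, and the rounds can be run at a common speed. □

**Proof of Lemma EC.2.** We have $1\le R_{j+1}/R_j\le2$ and $2\le\tau_{j+1}/\tau_j\le K$.

Level-$j$ homes with the same $\alpha$ are disjoint by construction. Suppose $\alpha\ne\alpha'$ lie on the level-$l$ grid, with $l\ge j$ and $t\ge\tau_l$. Then $t|g(\alpha)-g(\alpha')|\ge4N_lR_l\ge4N_jR_j$, so their homes are disjoint as well.

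The boxes in Step a stay inside their original homes. That step ends by time $3\tau_j/2$, because $\ell_i$ and $H$ are at most $\tau_j/(8\tilde q)$. The squeezing speed is at most $4\tilde qR_j/\tau_j=O(\varepsilon_j)$.

Now consider a transfer with index $j$. Use the first half of its window to shrink all boxes to radius $c_LR_j$, again at speed $O(\varepsilon_j)$. Let $[s,s']$ be the second half. Then $s\ge\tau_j$, $s'-s\ge\tau_j/4$ and $s'\le Ks$.

Each home receives at most $3^qL^{m\tilde q}$ boxes. We can therefore assign them target centers in the middle half of that home at time $s'$, separated by a multiple of $R_j$ that does not depend on $\varepsilon_0$ or $Q$.

Let $x_i$ be the center of box $i$ at time $s$ divided by $s$, and let $y_i$ be its target divided by $s'$. If the box has label $a$ and destination $a'$, then
$$|x_i-g(a)|+|y_i-g(a')|+|g(a)-g(a')|\le D:=K\tau_j\varepsilon_j/s.$$
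The first two terms are bounded using $2N_jR_j=\kappa\tau_j\varepsilon_j$. The third vanishes in Stage 3. In Stage 1 it is $O(\varepsilon_j)$, and $s\le K\tau_j$.

Both families are $\eta$-separated for some $\eta\le D$ equal to a multiple of $R_j/s$ that does not depend on $\varepsilon_0$ or $Q$. Take paths $\gamma_i$ from Lemma EC.3, and place the center of box $i$ at time $t$ at
$$t\,\gamma_i\Big(\frac{t-s}{s'-s}\Big).$$
The centers stay at least $s\eta/16$ apart. For small $c_L$, the boxes are therefore disjoint and end inside their destination homes. Their velocities differ from $g(a)$ by $O(D+s'D/(s'-s))=O(\varepsilon_j)$. □
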